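# Training Gaussian Mixture Models with a Covariance Ridge Can Cycle Forever

Claude

*Autonomous unpublished manuscript*

## Abstract

Does the EM algorithm for Gaussian mixtures still converge when $\lambda I$ is added to every covariance estimate? This safeguard is used to train mixtures on coresets and is the default in scikit-learn. We show that the answer is no, even when the model is correct and $\lambda$ is an arbitrarily small fraction of every true variance. There is a mixture of two well-separated Gaussians on which the algorithm, started from $k$-means or from the truth, alternates forever between the right clustering and a single cluster. The same happens on large samples and on their coresets. On general data the algorithm is *universal*: the mixing weight of a two-component fit can be made to follow any continuous map of the interval, to any accuracy, including chaotic maps. If the fitted variances exceed the ridge by a factor $K$, such large oscillations become possible precisely when the dimension reaches order $K^2$. Convergence already fails in dimension one, for every $K$.

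## 1. Introduction

We study the algorithm by which Gaussian mixture models (GMMs) are commonly trained. Plain EM can drive a covariance to a singular matrix, so implementations add a small *ridge* $\lambda I$ after each M-step. Lucic et al. (2018, Algorithms 4–6) use this procedure, initialized by weighted $k$-means, to fit GMMs on coresets. They justify its convergence by the classical theory of EM, which covers the update without the ridge.

The ridge evidently spoils exact monotonicity of the likelihood. One might still expect that the procedure optimizes a nearby objective, or at least settles down when $\lambda$ is small and the data come from the model. We show that it can oscillate forever on such data (Theorem 2), and that on general data it can follow essentially any one-dimensional dynamics (Theorem 4). We then determine how small the ridge must be to exclude large oscillations (Theorem 6), and show that no positive ridge guarantees convergence (Theorem 7). All counterexamples have two components.

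## 2. Background and Problem Statement

We first define the algorithm and then isolate the effect behind our constructions.

### 2.1 Fitting Gaussian Mixtures by Ridge EM

We represent the data by a probability measure $\nu$ on $\mathbb R^d$ with finite second moments. This covers populations, samples and normalized coresets. Let $\Theta$ be the set of mixtures $\theta=[(w_j,\mu_j,\Sigma_j)]_{j=1}^k$ with all $w_j>0$ and $\Sigma_j\succ0$, and put

$$P(x\mid\theta)=\sum_j w_j\mathcal N(x;\mu_j,\Sigma_j),\qquad \mathcal L(\nu\mid\theta)=-\int\ln P(x\mid\theta)\,d\nu(x).$$

The E-step computes the responsibilities $r_j^\theta(x)=w_j\mathcal N(x;\mu_j,\Sigma_j)/P(x\mid\theta)$. Given responsibilities $r$, the M-step returns

$$w_j=\int r_j\,d\nu,\quad \mu_j=\frac1{w_j}\int x\,r_j\,d\nu,\quad \Sigma_j=S_j+\lambda I,\quad\text{where } S_j=\frac1{w_j}\int (x-\mu_j)(x-\mu_j)^Tr_j\,d\nu .$$

We write $T_\nu:\Theta\to\Theta$ for an E-step followed by an M-step. A *run of ridge EM* is a sequence $\theta_{t+1}=T_\nu(\theta_t)$, and $w(t)$ denotes the weight of the first component of $\theta_t$. The *$k$-means start* obtains $\theta_0$ by an M-step from an optimal $k$-means partition, suitably labeled.

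Multiplying the data by $s$ and the ridge by $s^2$ only rescales the run. Our theorems therefore hold for every $\lambda>0$, and the size of the ridge is meaningful only relative to the variances.

**Definition 1** *A run is $K$-regular if every matrix $S_j$ computed in it satisfies $S_j\succeq K\lambda I$.*

For large $K$, a $K$-regular run never comes near the degeneracy that the ridge is meant to prevent.

### 2.2 The Effect of the Ridge on the E-step

Suppose a centered coordinate of variance $v$ is scored by a centered Gaussian of variance $\sigma$. Up to an additive constant, twice the expected negative log-density is

$$c(v,\sigma)=\ln\sigma+\frac v\sigma,\qquad \frac{\partial c}{\partial\sigma}=\frac{\sigma-v}{\sigma^2}.\tag{1}$$

The derivative vanishes at the exact fit $\sigma=v$, but it is positive at $\sigma=v+\lambda$. A component that is slightly narrower in many coordinates thus receives a first-order bonus. The bonus is nearly the same at all data points, and its size is set by the points the component currently owns. This feedback has no counterpart in plain EM.

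## 3. Failure of Convergence

We begin with an example that can be checked by hand, and then state the result for correctly specified models.

### 3.1 A Simple Failure Case

Let $\lambda=1$ and $d=201$. Group $A$ consists of 200 copies of each of $\pm10^{10}e_0$. Group $B$ consists of the 400 points $\pm10e_i$, $1\le i\le200$. Initially give $A$ to the first component and $B$ to the second.

By symmetry, responsibilities stay constant on each group. The responsibility of the second component for $A$ stays below $\exp(-10^{19})$, which does not affect the digits below. Let $p$ be its responsibility for $B$, and let $u=1/(2-p)$. One iteration replaces $p$ by $p'$, where

$$\ln\frac{p'}{1-p'}=\ln\frac p{2-p}+\frac12\ln(1+10^{20}u)+100\left[c\left(\tfrac12,\tfrac{3-u}2\right)-c\left(\tfrac12,\tfrac32\right)\right].$$

Each of the three terms is monotone in $p$. For $p\in[0.99,1]$ their sum lies in $[-0.88,-0.60]$, so $p'\in[0.29,0.36]$. For $p\in[0.29,0.36]$ the sum exceeds $6.7$, so $p'>0.99$. Hence the second weight is alternately above $0.49$ and below $0.19$, forever.

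In words, the first component wins much of $B$ because it is narrow in 200 coordinates. Absorbing these points makes it wider, and it loses them again.

### 3.2 Oscillation under a Correct Model

The example is exactly symmetric, is not Gaussian, and has variances below $\lambda$. None of these features is needed. Let $W_2$ denote the quadratic Wasserstein distance.

**Theorem 2** *Let $K\ge1$, $\delta\in(0,1)$ and $\alpha=1/(K+1)$. There are a dimension $d$, a number $\eta>0$ and a mixture $\nu=\alpha A+(1-\alpha)B$ of two Gaussians on $\mathbb R^d$ with the following properties. The total variation distance between $A$ and $B$ is at least $1-\delta$. Their covariances have eigenvalues in $[K\lambda,a\lambda]$, where $a$ depends only on $K$.*

*Let $W_2(\nu',\nu)\le\eta$. Run ridge EM on $\nu'$ with $k=2$, either from the $k$-means start or from $\theta_0=T_{\nu'}(\theta^*)$, where $\theta^*$ is the true parameter. Then*

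$$|w(t)-\alpha|<\delta\ \text{ for all even } t,\qquad w(t)>1-\delta\ \text{ for all odd } t,$$

*and $|\mathcal L(\nu'\mid\theta_{t+1})-\mathcal L(\nu'\mid\theta_t)|>1$ for all $t$.*

For $K=1$ the true weights are equal. For large $K$, the component that should own almost all of the data is nearly emptied at every other step. If $\lambda\le a^{-1/2}$, the true eigenvalues lie in $[\lambda,1/\lambda]$, so the truth is $\lambda$-semi-spherical in the sense of Lucic et al. (2018).

The main difficulty is to show that the emptied component comes back. Its weight is exponentially small in $d$, and it is fitted to an exponentially tilted version of $B$. We compute this tilt and show that the first component, having absorbed $B$, deteriorates by even more. The proof is in Appendix A. Since the conclusion is stable in $W_2$, it applies to the whole coreset pipeline.

**Corollary 3** *For the mixture of Theorem 2 there is an $m_0$ with the following property. Let $\mathcal X$ consist of $n\ge m_0$ independent samples. Let $\mathcal C$ be a coreset of $\mathcal X$ of size $m\ge m_0$, constructed as in Lucic et al. (2018, Theorem 2) with $k=2$. With probability at least $1-\delta$, the conclusions of Theorem 2 hold for both $\mathcal X$ and $\mathcal C$.*

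The approximation guarantee of the coreset is unaffected. The failure lies in the optimizer.

## 4. Prescribing the Dynamics

Without a model for the data, alternation is only one of many possible behaviors.

**Theorem 4** *Let $F:[0,1]\to(0,1)$ be continuous and let $\varepsilon>0$. There is a constant $c_{F,\varepsilon}$ such that, for every $K\ge1$, some unweighted data set of at most $c_{F,\varepsilon}K^2$ points in dimension $d\le c_{F,\varepsilon}K^2$ has the following property. The run of ridge EM with $k=2$ from the $k$-means start is $K$-regular, has $w(0)=1/2$, and satisfies*

$$|w(t+1)-F(w(t))|\le\varepsilon\qquad\text{for all }t\ge0 .$$

The data are arranged in groups along an interval, and the two components split the groups at a threshold. One block of coordinates keeps the split sharp. A second block stores $F$ in the bonus of Section 2.2, which moves the threshold from $w$ to $F(w)$. Appendix B contains the proof, and that of the following consequence.

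**Corollary 5** *(i) Let $a_1,\dots,a_p\in(0,1)\setminus\{1/2\}$ be distinct and let $\varepsilon>0$. There is a data set as in Theorem 4 with $|w(t)-a_i|\le\varepsilon$ whenever $t\ge1$ and $t\equiv i \pmod p$.*

*(ii) Let $J_0=[0.3,0.4]$ and $J_1=[0.6,0.7]$. There is one finite data set on which, for every sequence $(i_t)\in\{0,1\}^{\mathbb N}$, some run has $w(t)\in J_{i_t}$ for all $t$.*

## 5. Choosing the Ridge

We now ask what a small ridge does guarantee. We measure the size of a step by

$$\Delta_t=\int\sum_j\left|r_j^{\theta_{t+1}}-r_j^{\theta_t}\right|d\nu .$$

### 5.1 A Sharp Threshold for Large Oscillations

**Theorem 6** *For any $k$ and $\nu$, every $K$-regular run satisfies*

$$\mathcal L(\nu\mid\theta_{t+1})\le\mathcal L(\nu\mid\theta_t)-\frac{\Delta_t^2}2+\frac d{4K^2}\qquad\text{and}\qquad\limsup_{n\to\infty}\frac1n\sum_{t<n}\Delta_t^2\le\frac d{2K^2}.$$

The proof is in Appendix C. For $k=2$ we have $\Delta_t\ge2|w(t+2)-w(t+1)|$. Corollary 5(i), with $a_1=0.1$ and $a_2=0.9$, therefore gives $K$-regular runs in dimension $\mathcal O(K^2)$ with $\Delta_t\ge1$ for all $t$. Thus the critical size of the ridge is the smallest fitted variance divided by $\sqrt d$, up to a constant factor.

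### 5.2 Nonconvergence on the Line

Below this threshold the steps are small on average, but they need not tend to zero.

**Theorem 7** *For every $K\ge1$ there are a finite data set in $\mathbb R$ and a compact set $U\subset\Theta$ of two-component mixtures, with nonempty interior, such that ridge EM maps $U$ into itself and has no fixed point in $U$. Every run started in $U$ is $K$-regular and fails to converge.*

We take the data close to a single Gaussian and give one component a small weight. Ridge EM then discretizes a differential equation, in which the ridge produces a Hopf bifurcation. The proof is in Appendix D.

### 5.3 Restoring Descent

A known modification removes the feedback of Section 2.2. One keeps the M-step and uses the responsibilities

$$r_j(x)\propto w_j\,\mathcal N(x;\mu_j,\Sigma_j)\exp\left(-\tfrac\lambda2\operatorname{tr}\Sigma_j^{-1}\right).\tag{2}$$

This is the E-step for grouped data (Vasconcelos and Lippman, 1998; Verbeek et al., 2006), with each point treated as a group of covariance $\lambda I$. With (2), the squared step sizes are summable on every data set (Appendix C).

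## 6. Related Work

We know of no earlier example in which ridge EM fails to converge.

### 6.1 Convergence of EM

The ascent property is due to Dempster et al. (1977), and Wu (1983) gives conditions under which limit points are stationary. Boyles (1983) constructs a generalized EM sequence that does not converge, although its likelihood does. For Gaussian mixtures, Xu et al. (2016) and Balakrishnan et al. (2017) prove convergence in two-component models, while Jin et al. (2016) show that EM can reach bad local maxima. These results concern monotone algorithms. In Theorem 2 the likelihood itself oscillates, even when the run starts from the truth.

### 6.2 Regularized EM and Other Dynamics

The closest work regularizes covariances in ways that preserve monotonicity. Penalized EM adds a term that depends on the mass of the component (Chen and Tan, 2009; Houdouin et al., 2023), and constrained EM clips eigenvalues (Ingrassia and Rocci, 2007). Neither analysis covers a constant ridge. A related issue arises in inverse problems, where Silverman et al. (1990) smooth after each EM step and Eggermont and LaRiccia (1995) modify that algorithm to obtain an objective. Arbitrary dynamics are known to occur in models of competing species (Smale, 1976), and chaos in multiplicative weights updates (Palaiopanos et al., 2017).

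## 7. Conclusion

Adding a constant ridge to the covariances removes the convergence guarantee of EM, even for two well-separated Gaussians, and permits arbitrary dynamics of the mixing weight. Large oscillations are excluded when the ridge is well below the smallest variance divided by $\sqrt d$, and this order is sharp. Our results are worst-case constructions and do not show how often the failure occurs on real data. Theorems 2 and 7 are stable under perturbations, whereas Theorem 4 is proved for exact arithmetic.

Two questions remain open. Is chaos possible in dimension one? And is there a data set on which ridge EM fails to converge from almost every initialization, so that restarts cannot help?

## Appendix A. Oscillation under a Correct Model

We first record a continuity property, which is also used in Appendix D.

**Lemma 8** *If $\nu_n\to\nu$ in $W_2$ and $\theta_n\to\theta$ in $\Theta$, then $T_{\nu_n}(\theta_n)\to T_\nu(\theta)$ and $\mathcal L(\nu_n\mid\theta_n)\to\mathcal L(\nu\mid\theta)$. If $\nu$ has a positive density, the M-step from the Voronoi partition of two distinct centers is likewise jointly continuous at $\nu$ and those centers.*

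**Proof** Couple $X_n\sim\nu_n$ and $X\sim\nu$ so that $X_n\to X$ in $L^2$. All integrands involved converge in probability. For Voronoi cells this holds because $X$ almost surely avoids the bisector. The integrands are $\mathcal O(1+\|X_n\|^2)$, hence uniformly integrable, and the limiting weights are positive. ∎

Consequently, strict inequalities that hold for $\nu$ on a compact set of parameters persist for all nearby $\nu'$.

### A.1 Gaussians with Two Blocks of Coordinates

Fix a positive integer $q$, put $(q_1,q_2)=(1,q)$ and $d=(1+q)N$, and let $N\to\infty$. For pairs $v,\sigma$ of positive numbers define

$$D_v=\operatorname{diag}(v_1I_N,\,v_2I_{qN}),\qquad C(v,\sigma)=\sum_{i=1}^2q_i\,c(v_i,\sigma_i).$$

Operations on pairs are entrywise. A sequence of Gaussians $\mathcal N(\mu,\Sigma)$ has *type* $v$ if $\|\mu\|^2=o(N)$ and $\|\Sigma-D_v\|_{\rm op}\to0$. We identify Gaussians with their densities, and we put $\mu_A=N^{1/4}e_1$.

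**Lemma 9** *Let $G,H,H'$ have types $v,\sigma,\sigma'$.*

*(i) For $X\sim G$, the variable $-2\ln H(X)-d\ln2\pi$ has mean $NC(v,\sigma)+o(N)$ and variance $\mathcal O(N)$. For fixed $\epsilon>0$, it deviates from its mean by more than $\epsilon N$ with exponentially small probability. This remains true if $\rho\mu_A\mu_A^T$, $0\le\rho\le1$, is added to the covariance of $H$.*

*(ii) Suppose $1/\tilde v:=1/v+1/\sigma'-1/\sigma$ is positive. Then $GH'/H=e^{N\Lambda/2+o(N)}\tilde G$, where $\tilde G$ is a Gaussian of type $\tilde v$, the prefactor does not depend on $x$, and $\Lambda=\sum_iq_i\ln\frac{\tilde v_i\sigma_i}{v_i\sigma_i'}$.*

**Proof** (i) The variable is a quadratic polynomial in $\mathcal O(N)$ independent standard Gaussians. Its quadratic part has bounded operator norm and its linear part has norm $o(\sqrt N)$. The mean and variance follow by direct computation, and the tail bound is Bernstein's inequality after diagonalization. The extra term changes the log-determinant by $\mathcal O(\ln N)$ and the inverse covariance by a rank-one matrix of bounded norm.

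(ii) Complete the square. The resulting inverse covariance differs from $D_{\tilde v}^{-1}$ by $o(1)$ in operator norm. The means contribute $o(\sqrt N)$ to the new mean and $o(N)$ to the exponent, and the determinants contribute $N\Lambda/2+o(N)$. ∎

### A.2 Choosing the Mixture

Let $\lambda=1$ and $\gamma=K^2/(K+1)^2$. Since $\alpha+\gamma<1$, we can fix $\tau$ with

$$1<\tau<\frac2{1+\alpha+\gamma}.$$

For $a\ge K+1$, put $\beta=\tau\ln a$, take $q>\beta(K+1)^2$, and define

$$v^A=(a,\,K),\qquad v^B=\left(K,\ K+\beta(K+1)^2/q\right),\qquad A=\mathcal N(\mu_A,D_{v^A}),\qquad B=\mathcal N(0,D_{v^B}).$$

The fitted variances at even times will be $\sigma^A=v^A+1$ and $\sigma^B=v^B+1$. For $G\in\{A,B\}$, let $\tilde v^G$ and $\Lambda_G$ be given by Lemma 9(ii) with $(v,\sigma,\sigma')=(v^G,\sigma^A,\sigma^B)$. The lemma applies because $v^G<\sigma^A$. The fitted variances at odd times will be

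$$\bar\sigma=\alpha v^A+(1-\alpha)v^B+1,\qquad\tilde\sigma=\tilde v^B+1 .$$

**Lemma 10** *There are $a$ and $q$, depending only on $K$, for which the following quantities have the indicated signs.*

| | Quantity | Sign | Leading term |
|---|---|---|---|
| (a) | $\Lambda_B$ | $-$ | $\ln a-\beta$ |
| (b) | $C(\tilde v^B,\sigma^A)-C(\tilde v^B,\sigma^B)$ | $-$ | $\ln a-\beta$ |
| (c) | $\Lambda_A-\Lambda_B$ | $-$ | $-\ln a$ |
| (d) | $\Lambda_B+C(v^B,\bar\sigma)-C(v^B,\tilde\sigma)$ | $+$ | $2\ln a-(1+\alpha+\gamma)\beta$ |
| (e) | $\Lambda_B+C(v^A,\bar\sigma)-C(v^A,\tilde\sigma)$ | $-$ | $2\ln a-(1+\alpha+\gamma)\beta-a/\tilde\sigma_1$ |
| (f) | $C(v^A,\bar\sigma)-C(v^A,\sigma^A)$ | $+$ | $(1-\alpha)\beta$ |
| (g) | $C(v^B,\tilde\sigma)-\Lambda_B-C(v^B,\sigma^A)$ | $+$ | $(2+\gamma)\beta-2\ln a$ |

**Proof** We show that, as $q\to\infty$ with $a$ fixed, each quantity tends to its leading term plus an error bounded in terms of $K$ alone.

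In the second block, $v^A_2,v^B_2,\tilde v^A_2,\tilde v^B_2$ tend to $K$, and $\tilde v_2^G-v_2^G=K^2\beta/q+\mathcal O(q^{-2})$. The four fitted variances thus have the form $K+1+u\beta(K+1)^2/q+\mathcal O(q^{-2})$, with

$$u=0,\ \ 1,\ \ 1-\alpha,\ \ 1+\gamma\qquad\text{for}\qquad\sigma^A,\ \ \sigma^B,\ \ \bar\sigma,\ \ \tilde\sigma .$$

By (1), this block contributes $(u-u')\beta$ to $C(v,\sigma)-C(v,\sigma')$ in the limit. To each $\Lambda_G$ it contributes $K\beta-(K+1)\beta=-\beta$.

The first block does not depend on $q$. There $v_1^A,\sigma_1^A,\bar\sigma_1$ are $\Theta(a)$, while $v_1^B,\sigma_1^B,\tilde v_1^A,\tilde v_1^B,\tilde\sigma_1$ are $\Theta(1)$, with constants depending on $K$. In particular, this block contributes $\ln a+\mathcal O(1)$ to $\Lambda_B$ and $\mathcal O(1)$ to $\Lambda_A$.

Adding the two blocks gives the last column. By the choice of $\tau$, every leading term diverges with the stated sign as $a\to\infty$. Choose $a$ large, and then $q$ large. ∎

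### A.3 Proof of Theorem 2

Let $\theta^\circ=T_\nu(\theta^*)$. This is the true parameter with $I$ added to both covariances. Let $U_N$ be the compact set of parameters whose weights, means and covariances are within $1/N$ of those of $\theta^\circ$, using the operator norm for covariances.

We consider an arbitrary sequence $\theta\in U_N$. Any conclusion that holds eventually along every such sequence holds on all of $U_N$ for large $N$. All Gaussians below have fourth moments polynomial in $N$. By Cauchy–Schwarz, changing a $[0,1]$-valued weighting by $\epsilon$ in $L^1$ therefore changes its moments of order at most two by at most $\sqrt\epsilon\operatorname{poly}(N)$.

**The second component is emptied.** Write $r=r_2^\theta$ and $\ell=\ln(r/(1-r))$. By Lemma 9(ii), for $G\in\{A,B\}$ we have $e^\ell G=Z_G\tilde G$, where $Z_G=e^{N\Lambda_G/2+o(N)}$ and $\tilde G$ has type $\tilde v^G$. Since $r=e^\ell(1-r)$,

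$$r\,\nu=(1-\alpha)Z_B\left[\tilde B-r\tilde B+\frac{\alpha Z_A}{(1-\alpha)Z_B}(1-r)\tilde A\right].$$

By (b) and Lemma 9(i), $\ell\le-\Omega(N)$ outside an event of exponentially small $\tilde B$-probability. Hence $r\tilde B$ has exponentially small mass. By (c), so does the last term in the bracket. The second component of $\theta'=T_\nu(\theta)$ therefore has weight $e^{N\Lambda_B/2+o(N)}$ and type $\tilde\sigma$.

By (a), this weight is exponentially small. Up to exponentially small errors, the first component is thus fitted to all of $\nu$. It has mean $\alpha\mu_A$ and covariance $D_{\bar\sigma}+\alpha(1-\alpha)\mu_A\mu_A^T$.

**The second component returns.** By Lemma 9(i), under $G\in\{A,B\}$ the log-odds $\ln(r_2^{\theta'}/r_1^{\theta'})$ concentrate around

$$\tfrac N2\left[\Lambda_B+C(v^G,\bar\sigma)-C(v^G,\tilde\sigma)\right].$$

This is positive for $B$ by (d), and negative for $A$ by (e). The responsibilities are therefore exponentially close in $L^1$ to the true labels, and $T_\nu(\theta')$ is exponentially close to $\theta^\circ$. Hence $T_\nu^2(U_N)\subset\operatorname{int}U_N$ for large $N$.

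**The likelihood oscillates.** The negative log-density of a two-component mixture is within $\ln2$ of $\min_j[-\ln(w_j\mathcal N(x;\mu_j,\Sigma_j))]$. The variance bound in Lemma 9(i), together with (d) and (e), gives

$$2\mathcal L(\nu\mid\theta')-d\ln2\pi=N\left[\alpha C(v^A,\bar\sigma)+(1-\alpha)\left(C(v^B,\tilde\sigma)-\Lambda_B\right)\right]+o(N).$$

Keeping only the first component of $\theta$ gives

$$2\mathcal L(\nu\mid\theta)-d\ln2\pi\le N\left[\alpha C(v^A,\sigma^A)+(1-\alpha)C(v^B,\sigma^A)\right]+o(N).$$

By (f) and (g), the minimum of $\mathcal L$ on $T_\nu(U_N)$ exceeds its maximum on $U_N$ by $\Omega(N)$.

**The $k$-means start lies in $U_N$.** For centers $y=(y_1,y_2)$ let $\phi(\nu,y)=\int\min_j\|x-y_j\|^2d\nu$. Write a sample as $\mu+\xi$, where $\mu\in\{\mu_A,0\}$ is the mean of its class. Let $\Pi$ be the projection onto the span of $\mu-y_1$ and $\mu-y_2$. Then

$$\min_j\|\mu+\xi-y_j\|^2\ge\|\xi\|^2+\tfrac12\min_j\|\mu-y_j\|^2-2\|\Pi\xi\|^2,\qquad\mathbb E\|\Pi\xi\|^2\le2a .$$

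The optimal cost is at most $\mathbb E\|\xi\|^2$. Let $Y$ be the set of center pairs whose cost is within $1$ of the optimum. By the display, every pair in $Y$ has a center within $\mathcal O(1)$ of each true mean. For large $N$ these are different centers, so $Y$ is compact. The bisector is at distance $\Omega(N^{1/4})$ from both means, and it mislabels a mass of $e^{-\Omega(\sqrt N)}$. The resulting M-step thus lies in $\operatorname{int}U_N$. This also shows that the total variation distance between $A$ and $B$ tends to one.

**Nearby data.** Fix $N>1/\delta$ large enough for all of the above, with the emptied weight below $\delta$, the likelihood gap above $1$, and the total variation distance above $1-\delta$. Since $\sqrt{\phi(\cdot,y)}$ is $1$-Lipschitz in $W_2$, the optimal centers of any $\nu'$ close to $\nu$ lie in $Y$. By Lemma 8 and compactness, there is an $\eta>0$ such that, whenever $W_2(\nu',\nu)\le\eta$, both starts lie in $U_N$, we have $T_{\nu'}^2(U_N)\subset U_N$, and the bounds on the weight and the likelihood persist. ∎

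### A.4 Proof of Corollary 3

Let $\Phi$ be the cost of the two centers used by the construction. The scores in Algorithm 1 of Lucic et al. (2018) are at least $2\Phi/n$. With their approximation factor $48$, the scores sum to at most $148\Phi$. Every point is therefore sampled with probability at least $1/(74n)$.

Given the empirical measure $\nu_n$, the importance-weighted estimate of $\int f\,d\nu_n$ is unbiased and has variance at most $\frac{74}m\int f^2d\nu_n$. Apply this to $f=1$, to $f=\|x\|^2$, and to a countable family of bounded continuous functions that determines weak convergence. Weak convergence together with convergence of second moments is convergence in $W_2$. Hence $\nu_n$ and the normalized coreset both tend to $\nu$ in $W_2$, in probability, as $\min(n,m)\to\infty$. ∎

## Appendix B. Simulating a Map of the Interval

### B.1 Proof of Theorem 4

Scale so that $\lambda=1/K\le1$. At the price of an error $\varepsilon/2$, assume that $F$ is a polynomial mapping $[0,1]$ into $[2\rho,1-2\rho]$, where $0<\rho\le1/4$. Implicit constants depend only on this polynomial.

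**The data.** For $w\in[0,1]$ let $s_1(w)=1+\lambda+w/2$ and $s_2(w)=s_1(w)+1/2$. Define

$$g(w)=c\big(1+F(w),s_2(w)\big)-c\big(1+F(w),s_1(w)\big),\qquad H(w)=(1+\lambda)^2w(1-w)g(w),$$

and $h=H'+\|H'\|_\infty$. Then $0\le h\le\mathcal O(1)$.

Let $N$ be a large even integer, $Q=\lceil N/\lambda^2\rceil$ and $d=1+N+QN$. Divide $[0,1]$ into $N$ equal cells, and let $u_i$ and $h_i$ be the averages of $u$ and $h(u)$ over cell $i$. Take at most $4d$ sign vectors $(z,z')\in\{\pm1\}^N\times\{\pm1\}^{QN}$ with mean zero and identity covariance. Truncated rows of a Sylvester–Hadamard matrix, together with their negatives, will do. Group $i$ consists of the points

$$\left(Lu_i,\ \sqrt{1+u_i}\;z,\ \sqrt{v_i}\;z'\right),\qquad v_i=1+\frac{h_i}{\lambda Q},$$

where $L\ge4/\rho$ is chosen last. There are at most $4Nd$ points, and $d=\mathcal O(N^2K^2)$.

**The M-step.** Suppose the responsibility $r$ of the first component is constant on each group, and view it as a step function on $[0,1]$. Put $w=\int r$. For a function $f$, write $\bar f_1=\frac1w\int rf$ and $\bar f_2=\frac1{1-w}\int(1-r)f$. Component $j$ gets the mean $(L\bar u_j,0,0)$ and a diagonal covariance, whose entries on the three blocks are

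$$L^2V_j+\lambda,\qquad\sigma_j=1+\lambda+\bar u_j,\qquad\sigma_j'=1+\lambda+\frac{\bar h_j}{\lambda Q}.$$

Here $V_j$ is the variance of the $u_i$ in component $j$. In particular, the next responsibility $r'$ is again constant on groups.

Call $r$ *sharp* if $w\in[\rho,1-\rho]$ and $\|r-\mathbf 1_{[0,w]}\|_1\le N^{-1/2}$. For sharp $r$ and large $N$, using $H(0)=H(1)=0$, we get

$$V_j\ge\frac{\rho^2}{13},\qquad\sigma_j=s_j(w)+\mathcal O(N^{-1/2}),\qquad\bar h_1-\bar h_2=\frac{H(w)}{w(1-w)}+\mathcal O(N^{-1/2}).\tag{3}$$

Thus $S_j\succeq I=K\lambda I$.

**The E-step.** Let $r$ be sharp, and let $\ell_i=\ln(r'/(1-r'))$ on group $i$. The weights contribute $\mathcal O(1)$ to $\ell_i$. So does the first coordinate, uniformly in $L$, because both of its fitted variances are $\Theta(L^2)$. By (1), the last block contributes to $2\ell_i$ the amount

$$QN\int_{\sigma_1'}^{\sigma_2'}\frac{\sigma-v_i}{\sigma^2}\,d\sigma=\frac{N(\bar h_2-\bar h_1)}\lambda\left(\frac\lambda{(1+\lambda)^2}+\mathcal O\Big(\frac1{\lambda Q}\Big)\right)=\frac{N(\bar h_2-\bar h_1)}{(1+\lambda)^2}+\mathcal O(1).$$

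Therefore $2\ell_i=N\Psi(u_i)+\mathcal O(1)$, where

$$\Psi(u)=c(1+u,\sigma_2)-c(1+u,\sigma_1)-\frac{\bar h_1-\bar h_2}{(1+\lambda)^2}.$$

The function $\Psi$ is affine, with slope $1/\sigma_2-1/\sigma_1\in[-1,-1/16]$ for large $N$. By (3) and the definition of $H$, we have $\Psi(F(w))=\mathcal O(N^{-1/2})$. Its zero is thus $u^*=F(w)+\mathcal O(N^{-1/2})$, and

$$\left|r'(u)-\mathbf 1_{[0,u^*]}(u)\right|=\mathcal O\left(e^{-N|u-u^*|/32}\right).$$

Integrating, $w'=\int r'$ satisfies $w'=u^*+\mathcal O(1/N)$ and $\|r'-\mathbf 1_{[0,w']}\|_1=\mathcal O(1/N)$. Fix $N$ large, independently of $K$ and $L$. Then $r'$ is sharp and $|w'-F(w)|\le\varepsilon/2$. By induction this holds at all times.

**The $k$-means start.** Given any partition into two clusters, let $r$ record the fraction of each group in the first. The between-cluster variance in the first coordinate is $L^2w(1-w)(\bar u_1-\bar u_2)^2$. Since $|\bar u_1-\bar u_2|\le1/2$, this is at most $L^2/16$, with equality only for the split at $1/2$. There are finitely many partitions, and the other coordinates do not depend on $L$. For large $L$ the optimal partition is therefore $r=\mathbf 1_{[0,1/2]}$, which is sharp. ∎

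### B.2 Proof of Corollary 5

(i) Decrease $\varepsilon$ if necessary. Choose $F$ with $F(1/2)=a_1$ and $F=a_{i+1}$ on $[a_i-\varepsilon,a_i+\varepsilon]$, where $a_{p+1}=a_1$.

(ii) Choose $F$ with $F(0.3)=F(0.7)=0.2$ and $F(0.4)=F(0.6)=0.8$, and let $\varepsilon=0.05$. For $x\in[0.3,0.7]$, start from the cell averages of $\mathbf 1_{[0,x]}$. These are sharp, so the recursion of Theorem 4 holds with $w(0)=x$. Each $w(t)$ is continuous in $x$.

Suppose $w(t)$ maps a compact interval of starting values onto $J_0$ or $J_1$. Then the image of that interval under $w(t+1)$ contains $[0.3,0.7]$, so a compact subinterval is mapped onto $J_{i_{t+1}}$. Beginning with $J_{i_0}$, we obtain nested compact intervals. Any point of their intersection gives the required run. ∎

## Appendix C. Approximate and Exact Descent

We use the free energy of Neal and Hinton (1998),

$$\mathcal F(r,\theta)=\int\sum_jr_j\ln\frac{r_j}{w_j\mathcal N(x;\mu_j,\Sigma_j)}\,d\nu=\mathcal L(\nu\mid\theta)+\int\mathrm{KL}(r\,\|\,r^\theta)\,d\nu .$$

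**Proof of Theorem 6** Let $r=r^{\theta_t}$, and let $\hat\theta$ be $\theta_{t+1}$ with covariances $S_j$ in place of $S_j+\lambda I$. Since $\hat\theta$ minimizes $\mathcal F(r,\cdot)$, we have $\mathcal F(r,\hat\theta)\le\mathcal L(\nu\mid\theta_t)$. By (1), each eigenvalue $v$ of $S_j$ satisfies

$$c(v,v+\lambda)-c(v,v)\le\frac{\lambda^2}{2v^2}\le\frac1{2K^2}.$$

Summing over the eigenvalues with weights $w_j/2$ gives $\mathcal F(r,\theta_{t+1})\le\mathcal F(r,\hat\theta)+d/(4K^2)$. By the inequalities of Pinsker and Jensen, $\mathcal F(r,\theta_{t+1})\ge\mathcal L(\nu\mid\theta_{t+1})+\Delta_t^2/2$. This proves the first claim. The second follows by summation, since $\mathcal L(\nu\mid\theta_t)\ge\frac d2\ln(2\pi\lambda)$ for $t\ge1$. ∎

For the modified algorithm of Section 5.3, add $\frac\lambda2\sum_j\operatorname{tr}\Sigma_j^{-1}\int r_j\,d\nu$ to $\mathcal F$. The ridge M-step minimizes the new functional exactly in $\theta$, and (2) minimizes it in $r$. Each E-step lowers it by the integrated divergence between consecutive responsibilities, hence by at least half the squared step size. The functional is bounded below along the run, so the squared step sizes are summable.

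## Appendix D. Nonconvergence in One Dimension

We prove Theorem 7. We keep the scale of the data fixed and let $\lambda\to0$. Let $\varphi_{\mu,s}$ be the density of $\mathcal N(\mu,s)$, and let $\varphi=\varphi_{0,1}$. Let $g$ be even, smooth and compactly supported, with $\int g\varphi=\int x^2g\varphi=0$. For small $\lambda$,

$$\nu=(1+\lambda g)\varphi$$

is a probability density with mean $0$ and variance $1$.

### D.1 Reduction to a Differential Equation

Every output of the M-step lies in the set $\mathcal S$ of mixtures with mean $0$ and variance $1+\lambda$. We parametrize $\mathcal S$ by $z=(\omega,\mu,s)$, where the first component has weight $\lambda\omega$, mean $\mu$ and variance $s$. Put

$$\psi_{\mu,s}=\frac{\varphi_{\mu,s}}\varphi-1-\mu x-\frac{s+\mu^2-1}2(x^2-1),\qquad R_z=g-\frac{x^2-1}2-\omega\psi_{\mu,s}.$$

**Lemma 11** *Uniformly on compact subsets of $(0,\infty)\times\mathbb R\times(0,1)$, we have $T_\nu(z)=z+\lambda V(z)+\mathcal O(\lambda^2)$, where*

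$$V(z)=\left(\omega\,\mathbb ER_z,\ \ s\,\mathbb ER_z',\ \ 1+s^2\,\mathbb ER_z''\right).$$

*Here $\mathbb E$ is taken under $\varphi_{\mu,s}$, and primes denote derivatives in $x$.*

**Proof** The second component has mean $-\lambda\omega\mu+\mathcal O(\lambda^2)$ and variance $1+\lambda(1-\omega(s+\mu^2-1))+\mathcal O(\lambda^2)$. Taylor expansion of its density gives

$$\frac{P(x\mid z)}{\varphi(x)}=1+\lambda\left(\omega\psi_{\mu,s}+\frac{x^2-1}2\right)+\mathcal O\left(\lambda^2e^{x^2/20}\right).$$

Moreover, $\varphi/P=\mathcal O(e^{x^2/20})$, and $\varphi_{\mu,s}/\varphi$ is bounded because $s<1$. The data assigned to the first component therefore have density

$$r_1\nu=\lambda\omega\,\varphi_{\mu,s}\frac\nu P=\lambda\omega\,\varphi_{\mu,s}\left(1+\lambda R_z+\mathcal O\left(\lambda^2e^{x^2/4}\right)\right).$$

Compute its mass, mean and variance, using $\mathbb E[(x-\mu)R]=s\,\mathbb ER'$ and $\mathbb E[((x-\mu)^2-s)R]=s^2\,\mathbb ER''$. Adding the ridge gives the term $1$ in the last coordinate. ∎

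### D.2 An Attracting Periodic Orbit

We use the Hopf bifurcation theorem in the following form (Guckenheimer and Holmes, 1983, Section 3.4). Consider a smooth one-parameter family of planar vector fields $V$ with an equilibrium. Suppose that at some parameter value the Jacobian has positive determinant and its trace crosses zero with nonzero speed. In linear coordinates that make the Jacobian skew-symmetric, the first Lyapunov coefficient is a positive multiple of $\nabla^2(\operatorname{div}V)+E$. Here the Laplacian is evaluated at the equilibrium, and $E$ involves only first and second derivatives of $V$ there. If this coefficient is negative, then for nearby parameters with positive trace there is a small hyperbolic attracting periodic orbit.

**Lemma 12** *For a suitable $g$, the equation $\dot z=V(z)$ has an asymptotically stable periodic orbit on which $\omega>0$ and $s\in(1/3,2/3)$.*

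**Proof** Since $g$ is even, $V$ commutes with the reflection $\mu\mapsto-\mu$, and the plane $\mu=0$ is invariant. A Gaussian integral gives

$$\int\psi_{0,s'}\,\varphi_{0,s}=\big(1-(s-1)(s'-1)\big)^{-1/2}-1-\tfrac12(s-1)(s'-1).$$

Let $b(s)$ be the value of this symmetric expression at $s'=s$, and let $a(s)=\int g\varphi_{0,s}-(s-1)/2$. Since $\partial_s\varphi_{0,s}=\frac12\partial_x^2\varphi_{0,s}$, the equation on the plane is

$$\dot\omega=\omega\big(a(s)-\omega b(s)\big),\qquad\dot s=1+s^2\big(2a'(s)-\omega b'(s)\big).\tag{4}$$

The function $b$ is a nonconstant power series in $(s-1)^2$ with nonnegative coefficients, so $b'(1/2)<0$.

For $0\le j\le4$, the function $\partial_s^j\varphi_{0,s}$ at $s=1/2$ is $e^{-x^2}$ times a polynomial of degree $2j$. These five even functions, together with $\varphi$ and $x^2\varphi$, are linearly independent. We may therefore prescribe $a,a',\dots,a^{(4)}$ at $1/2$ freely, with $g$ depending affinely on these values. In the next two paragraphs, $a$, $b$ and their derivatives are evaluated at $1/2$.

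Choose $a=\omega_0b$ and $a'=\omega_0b'/2-2$. Then $(\omega_0,1/2)$ is an equilibrium of (4), with Jacobian

$$\begin{pmatrix}-\omega_0b&-\omega_0(2+\omega_0b'/2)\\-b'/4&e\end{pmatrix},$$

where $e$ equals $a''/2$ plus a term independent of $a''$. We take $a''$ as the bifurcation parameter. The trace crosses zero at $e=\omega_0b$. There the determinant is $-\omega_0b'/2+\mathcal O(\omega_0^2)$, and we fix $\omega_0>0$ small enough to make it positive.

Now set $a'''=0$ and $a^{(4)}=-M$. Up to terms of order four, the only effect of $M$ on (4) is to add $-M(s-1/2)^3/12$ to $\dot s$. This leaves $E$ unchanged and adds $-M(s-1/2)^2/4$ to the divergence. In any linear coordinates, the Laplacian of this term is a negative multiple of $M$. For large $M$ the Lyapunov coefficient is thus negative, and (4) has a small hyperbolic attracting periodic orbit $\Gamma$ for a suitable $a''$.

It remains to check stability in the direction of $\mu$. On the plane,

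$$\frac{\partial\dot\mu}{\partial\mu}=s\,\mathbb ER_z''+\mathbb E\left[x\,\partial_\mu R_z\right]=\frac{\dot s-1}s-\omega\left(\frac1s\int\frac{x^2\varphi_{0,s}^2}\varphi-s\right).$$

The bracket is nonnegative, since $s^2=(\int x^2\varphi_{0,s})^2\le\int x^2\varphi_{0,s}^2/\varphi$ by Cauchy–Schwarz. Over one period, $\dot s/s$ integrates to zero. The transverse Floquet multiplier is therefore at most $\exp(-\oint dt/s)<1$. ∎

### D.3 Proof of Theorem 7

We pass to the discrete map by the Lyapunov function argument of Kloeden and Lorenz (1986). Near the asymptotically stable orbit $\Gamma$ there is a smooth function $W\ge0$ that vanishes exactly on $\Gamma$ and satisfies $\nabla W\cdot V<0$ off $\Gamma$ (Wilson, 1969). Choose $\epsilon>0$ so small that $Z=\{W\le\epsilon\}$ is compact, contains no zero of $V$, and lies in the region $\omega>0$, $s\in(1/3,2/3)$.

For small $\lambda$, Lemma 11 shows that $T_\nu$ decreases $W$ on $\{\epsilon/2\le W\le\epsilon\}$, and increases it by at most $\mathcal O(\lambda)$ on the rest of $Z$. It also shows that $\|T_\nu(z)-z\|=\Omega(\lambda)$ on $Z$. Hence $T_\nu$ maps $Z$ into its interior relative to $\mathcal S$ and has no fixed point in $Z$. Fix such a $\lambda$ with $(K+1)\lambda\le1/4$.

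The map $T_\nu$ is continuous and takes all of $\Theta$ into $\mathcal S$. A small compact neighborhood $U$ of $Z$ in $\Theta$ is therefore mapped into $Z\subset\operatorname{int}U$, contains no fixed point, and has all variances at least $1/4$. By Lemma 8, every $\nu'$ close enough to $\nu$ also satisfies $T_{\nu'}(U)\subset U$, with no fixed point in $U$. We may take $\nu'$ uniform on a finite set.

Runs in $U$ have $S_j\ge1/4-\lambda\ge K\lambda$. None of them converges, because its limit would be a fixed point in $U$. ∎
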